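\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gw}{gw}

\begin{document}
\title{Learning convex hulls with margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of PAC learning the convex hull of $k$ points in the unit ball from data with margin $\gamma$. For large $k$, the number of examples needed is $\Theta(\gamma^{-2}k\log k)$, yet the cost of learning in the statistical query model is $k^{\Theta(1/\gamma^2)}$. If Learning With Errors is exponentially hard, then no algorithm of any kind improves this exponent by more than a factor of order $\log(1/\gamma)$. Thus a nearest-neighbor rule is essentially optimal, and polytopes with few vertices are much harder to learn than polyhedra with few facets. This answers the two questions with which Gottlieb, Kaufman, Kontorovich and Nivasch closed their study of the latter. The main tool is a polytope that carries out the sum-check protocol.

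The same ideas give superpolynomial lower bounds for polyhedra with few facets when the margin, even a constant one, is only a distance from the negative points to the polyhedron.
\end{abstract}

\section{Introduction}

A convex polytope can be described by its facets or by its vertices. In high dimension either description may be exponentially longer than the other, so each gives its own learning problem. Without further assumptions, both problems are cryptographically hard \citep{LW94,KS09}. The usual response is to assume that the data has a margin $\gamma$.

For facets, this assumption is very effective. Following \citet{AV06}, \citet{KS08} learned an intersection of $t$ halfspaces in $\R^d$ in time
\[
d\left(\frac{\log t}{\gamma}\right)^{O(\sqrt{1/\gamma}\,\log t)}.
\]
\citet{GKKN} gave an algorithm that uses only $m=\tilde O(t/\gamma^2)$ examples and runs in time $m^{\tilde O(1/\gamma^2)}$. It is \emph{quasi-proper}: its output is again a polyhedron, with $O(t\log m)$ facets. So for each fixed margin one can have, all at once, a nearly linear sample, polynomial time, and a hypothesis of nearly optimal size.

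Those authors ended by asking about polytopes with $k$ vertices. Can these be learned efficiently, and what is their fat-shattering dimension? One algorithm is at hand. Such a polytope is covered by $k^{O(1/\gamma^2)}$ balls of radius $\gamma/3$, so a learner that memorizes this many examples has seen a close neighbor of almost every positive point. This rule spends far more examples than the polytope has parameters, and the experience with facets suggests that one should be able to do much better. We show that one cannot.

\paragraph{Our results.}
The main result is that $k^{\Theta(1/\gamma^2)}$ is the true cost of learning $k$-vertex polytopes in the unit ball, whatever form the hypothesis takes. In the statistical query (SQ) model this is unconditional (Theorems~\ref{thm:sq} and~\ref{thm:alg}). Moreover, for fixed $\gamma$ and large $k$, an SQ learner needs either tolerance $k^{-\Omega(1/\gamma^2)}$ or $2^{k^{0.99}}$ queries. For general algorithms, the exponential hardness of Learning With Errors (LWE) rules out time
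\[
d^{O(1)}\,k^{o(\gamma^{-2}/\log(1/\gamma))}
\]
(Theorem~\ref{thm:lwe}). When the size of the polytope is polynomial in $1/\gamma$, facets can be learned in time $2^{\tilde O(\gamma^{-1/2})}$, while vertices require time $2^{\gamma^{-2+o(1)}}$. If the data lies in the unit ball but the vertices need not, then margin $1/4$ already has SQ cost $2^{k^{\Omega(1)}}$. Under a standard assumption on local pseudorandom generators, there is also no analogue of the quasi-proper algorithm, even if the hypothesis may have any fixed polynomial number of vertices (Theorem~\ref{thm:prg}).

The difficulty is purely computational. We prove that the fat-shattering dimension is $O(\gamma^{-2}k\log k)$ in every dimension $d$. For large $k$ and $d$ this is tight up to a constant factor, and it is also the sample complexity (Theorem~\ref{thm:fat}).

The lower bounds for polytopes rest on one construction (Section~\ref{sec:construction}). An average of $r$ orthonormal vertices records about $r\log k$ bits. Replacing one of these vertices moves the average by about $1/r$, and replacing a constant fraction of them moves it by about $1/\sqrt r$. To reach $r\approx1/\gamma^2$, we therefore need a polytope in which any attempt to represent a negative point goes wrong in a constant fraction of places. This must hold for fractional combinations too. We obtain such a polytope by giving it one vertex for each message that a prover could send in the sum-check protocol.

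Lastly, we return to facets. \citet{GKKN} extend their results from the margin of the individual hyperplanes to the Euclidean \emph{envelope} of the polyhedron, provided the polyhedron contains a ball of radius $\gamma$ centered in the unit ball. We show that learning itself depends on this proviso. If we know only that negative points are at constant distance from the polyhedron, then $\Omega(t^2)$ examples are needed, and the cost is superpolynomial in $t$, both in the SQ model and under LWE (Theorem~\ref{thm:facets}).

\paragraph{Related work.}
\citet{LW94} showed that, with no margin, polytopes given by their vertices are as hard to predict as polynomial-size circuits. \citet{Kup20} bounded their VC-dimension by $8d^2k\log k$, and \citet{KK26} recently found its exact order. These bounds grow with $d$. \citet{MP10} give dimension-free generalization bounds for the squared distance to sets of this kind. We know of no earlier sharp bound in terms of $k$ and $\gamma$, statistical or computational. For facets, \citet{PV26} give an algorithm whose time is exponential in $\sqrt{d\log(1/\gamma)\log t}$, and lower bounds are proved by \citet{KS09}, \citet{DV21} and \citet{Tie24}. Hard instances with few facets and a hyperplane margin cannot yield our exponent, since the algorithm of \citet{KS08} applies to them.

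Several of our ingredients are borrowed. The sum-check protocol is due to \citet{LFKN92}, and its use for inner products to \citet{AW09}. \citet{ARW17} turned that protocol into geometric gaps for closest-pair problems. Variables indexed by local codewords appear in linear programming decoding \citep{FWK05}, and \citet{KRR16} derive hard linear programs from proof systems. Once the polytopes are built, we pass to hardness of learning along the lines of \citet{FPV18}, \citet{KS09} and \citet{DV21}. Our bound on the fat-shattering dimension uses random projections, as \citet{KKZ21} do for $k$-means. It stores a constant number of bits per projected coordinate, in the spirit of \citet{AK17} and \citet{IW22}.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean, $\log$ is to base two, and $[n]=\{1,\dots,n\}$. Examples lie in the unit ball $\X$ of $\R^d$. We write $x\cdot y$ for real inner products and $\langle a,s\rangle=\sum_i a_is_i$ over a finite field. We assume $k\ge2$ and $0<\gamma<1$ throughout. In lower bounds $d$ is taken sufficiently large; Section~\ref{sec:envelope} reduces it.

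\paragraph{Polytopes and margins.}
A \emph{$k$-vertex polytope} is the convex hull of at most $k$ points of $\X$. We say so explicitly when vertices may lie outside $\X$. A closed convex set $P$ \emph{$\gamma$-separates} a labelled set or distribution if all positive points lie in $P$ and all negative points $x$ have $\dist(x,P)\ge\gamma$. The separation is \emph{two-sided} if, in addition, $P$ contains the ball of radius $\gamma$ around every positive point.

\paragraph{Learners.}
A \emph{learner} receives examples from a distribution that is $\gamma$-separated by some $k$-vertex polytope. With probability at least $2/3$ it must output a hypothesis of error at most $\eps$, where $\eps=1/10$ unless stated otherwise. The hypothesis is arbitrary, and the time to evaluate it counts toward the running time. Our computational lower bounds use only that the success probability is at least $0.6$.

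An \emph{SQ learner} with tolerance $\tau$ sees no examples. It submits functions $\psi(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error of at most $\tau$ \citep{Kea98}. Its \emph{cost} is the larger of $1/\tau$ and the number of queries. Learning the parity functions on $n$ bits under the uniform distribution has SQ cost $2^{\Omega(n)}$ \citep{Kea98,BFJKMR94}.

\paragraph{Hardness assumptions.}
Let $q\in[n^2,2n^2]$ be prime and let $s\in\F_q^n$ be uniform. An LWE sample is $(a,\langle a,s\rangle+e)$, where $a\in\F_q^n$ is uniform and $e$ is a centered Gaussian of standard deviation $q/\sqrt n$, rounded to an integer. The \emph{exponential LWE assumption} says that no algorithm running in time $2^{o(n)}$ distinguishes a stream of such samples from a uniform stream with constant advantage. It is supported by the quantum reduction of \citet{Reg09} from worst-case lattice problems with polynomial approximation factors. \citet{Tie24} relies on the exponential hardness of those same problems.

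The \emph{local generator assumption} \citep{DV21} says that for every $\kappa>1$ there are a constant $r$ and a predicate $\Pi:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $s\in\{0,1\}^N$, and draw $N^\kappa$ tuples $(i_1,\dots,i_r)$ of distinct indices, all uniformly and independently. Given the tuples, no polynomial-time algorithm distinguishes the bits $\Pi(s_{i_1},\dots,s_{i_r})$ from uniform bits with advantage above $1/3$.

\paragraph{Fat-shattering dimension.}
A class $\mathcal F$ of real functions \emph{$\gamma$-shatters} $x_1,\dots,x_p$ if there are thresholds $b_j$ such that, for each $y\in\{\pm1\}^p$, some $f\in\mathcal F$ satisfies $y_j(f(x_j)-b_j)\ge\gamma$ for all $j$. The largest such $p$ is $\fat_\gamma(\mathcal F)$. Let $\mathcal F_k$ consist of the functions $\dist(\cdot,P)$ on $\X$, for $k$-vertex polytopes $P$. Let $D(k,\gamma)$ be the largest size of a subset of $\X$ all of whose labellings are $\gamma$-separated by $k$-vertex polytopes. Then
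\[
D(k,\gamma)\le\fat_{\gamma/2}(\mathcal F_k).
\]
Since $D(k,\gamma)$ is the VC-dimension of a partial concept class, the sample complexity is $\Theta(D(k,\gamma)/\eps)$ for $\eps\le1/10$, provided $D(k,\gamma)\ge2$ \citep{AHHM21}.

\paragraph{Dimension reduction.}
For a bounded set $T$, let $\gw(T)=\E\sup_{y\in T}|g\cdot y|$, where $g$ is a standard Gaussian vector. We use two standard estimates. The convex hull of $k$ vectors of norm $O(1)$ has $\gw=O(\sqrt{\log k})$. A union of $N$ subsets $T_i$ of the unit ball has $\gw\le\max_i\gw(T_i)+O(\sqrt{\log N})$.

\begin{lemma}[\citealp{LMPV17}]\label{lem:dev}
Let $A$ be a matrix with $n$ rows and independent entries, each standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$. For every bounded set $T$,
\[
\E\sup_{y\in T}\left(\frac{\|Ay\|}{\sqrt n}-\|y\|\right)^2=O\left(\frac{\gw(T)^2}{n}\right).
\]
\end{lemma}

The cited paper treats any matrix with independent isotropic subgaussian rows. It bounds $\sup_{y\in T}\bigl|\|Ay\|-\sqrt n\|y\|\bigr|$ by $O((1+u)\gw(T))$ except with probability $2e^{-u^2}$. Integrating over $u$ gives the form above.

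\section{Polytopes that compute inner products}\label{sec:construction}

In this section we show that membership in a polytope can test a secret linear function over a finite field, with a large margin.

\begin{theorem}\label{thm:ip}
Let $\F$ be a field of order $q$, and let $L,m\ge1$, $h\ge2$ and $\max\{16,4h\}\le\ell\le q$ be integers. Put $k=\ell^m(q^L+q^{2h})$. There is a map $\phi:\F^{Lh^m}\to\X$, in dimension $d\le k$ and computable in time $k^{O(1)}$, with the following property. For every $s\in\F^{Lh^m}$ and $A\subseteq\F$ there is a polytope $P$ with at most $k$ vertices, each of norm at most $2\ell^{m/2}$, such that:
\begin{enumerate}
\item If $\langle a,s\rangle\in A$, then $\phi(a)\in P$.
\item If $\langle a,s\rangle\notin A$, then $\dist(\phi(a),P)\ge\frac13(1-2h/\ell)^m$.
\end{enumerate}
\end{theorem}

We will use the theorem in two ways. If vertices may lie outside $\X$, we take $\ell\ge8hm$ and obtain margin $1/4$. Otherwise we take $\ell=4h$ and shrink the points and the polytope by the factor $2\ell^{m/2}$. This gives a $k$-vertex polytope with margin $\gamma$, where
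\begin{equation}\label{eq:margin}
\gamma^{-2}=36\,(16h)^m.
\end{equation}

The geometric part of the proof is a lemma, which we state in greater generality for later use. Consider the complete $\ell$-ary tree of depth $m$. Its nodes are the words $u$ over $[\ell]$ of length $|u|\le m$, and the children of $u$ are the words $uz$ for $z\in[\ell]$. A \emph{tree verifier} consists of:
\begin{itemize}
\item finite alphabets $\Sigma$ and $\Gamma$, and a table $T_u:\Sigma\to\Gamma$ for each leaf $u$;
\item a code $\C\subseteq\Gamma^\ell$ whose distinct words agree in at most $\theta\ell$ positions, where $0\le\theta<1$;
\item a map $\val:\C\to\Gamma$ and a set $A\subseteq\Gamma$.
\end{itemize}
An \emph{input} $a$ assigns a symbol $a_u\in\Sigma$ to each leaf. The value of a leaf is $\alpha_u=T_u(a_u)$. If the values of the children of $u$ form a codeword $c^u\in\C$, then the value of $u$ is $\alpha_u=\val(c^u)$. Suppose that this rule gives every node a value. Then $a$ is \emph{accepted} if the value of the root is in $A$, and \emph{rejected} otherwise. Other inputs are neither accepted nor rejected.

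\begin{lemma}\label{lem:tree}
Fix $\ell\ge16$, $m$, $\theta$, $\Sigma$ and $\Gamma$. There is an explicit map $\phi$ from inputs to $\X$, in dimension at most $\ell^m(|\Sigma|+2|\Gamma|)$, with the following property. For every tree verifier with these parameters there is a polytope $P$ with at most $\ell^m(|\Sigma|+|\C|)$ vertices, each of norm at most $2\ell^{m/2}$, such that $\phi(a)\in P$ for accepted $a$ and $\dist(\phi(a),P)\ge(1-\theta)^m/3$ for rejected $a$.
\end{lemma}

\begin{proof}
Take an orthonormal basis consisting of a vector $e_{u,\sigma}$ for each leaf $u$ and $\sigma\in\Sigma$, a vector $f_{u,\alpha}$ for each non-root node $u$ and $\alpha\in\Gamma$, and one more vector $e_0$. Put $\beta=1-\theta$ and $\omega_i=2^{m-i}\ell^{-i/2}$. The input $a$ is represented by
\[
x(a)=\omega_m\sum_{|u|=m}e_{u,a_u}+(1-\beta^m)e_0,
\]
which has norm at most $\sqrt2$. For a leaf $u$ and $\sigma\in\Sigma$, define
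\[
g_{u,\sigma}=\omega_m\bigl(e_{u,\sigma}+f_{u,T_u(\sigma)}\bigr).
\]
For a node $u$ of depth $i<m$ and $c\in\C$, define
\[
g_{u,c}=\omega_if_{u,\val(c)}-\omega_{i+1}\sum_{z\in[\ell]}f_{uz,c_z}+\theta\beta^{m-1-i}\ell^{-i}e_0 .
\]
At the root we omit the first term, and we keep only those $c$ with $\val(c)\in A$. Call all these vectors \emph{generators}.

For $i<m$ we have $\ell\omega_{i+1}^2=\omega_i^2/4$ and $\ell^{-2i}\le\omega_i^2/4$. Hence every generator at depth $i\le m$ has norm at most $\sqrt2\,\omega_i$. Let
\[
W=\sum_u\omega_{|u|}=\ell^{m/2}\sum_{j=0}^m\bigl(2/\sqrt\ell\,\bigr)^j\le2\ell^{m/2}.
\]
Multiply each generator at depth $i$ by $W/\omega_i$, and let $Q$ be the convex hull of the results. It has at most $\ell^m(|\Sigma|+|\C|)$ vertices, each of norm at most $\sqrt2\,W\le3\ell^{m/2}$.

Suppose $a$ is accepted. Add up $g_{u,a_u}$ over the leaves and $g_{u,c^u}$ over the other nodes. Each $f_{u,\alpha_u}$ receives coefficient $\omega_{|u|}$ from $u$ and the opposite coefficient from its parent. The coefficient of $e_0$ is $\sum_{i<m}\theta\beta^{m-1-i}=1-\beta^m$. So the sum is $x(a)$. This sum is a convex combination of the rescaled generators, with weights $\omega_{|u|}/W$, and therefore $x(a)\in Q$.

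Suppose $a$ is rejected. We separate $x(a)$ from $Q$ by the vector
\[
w=\omega_m\sum_{|u|=m}e_{u,a_u}-\sum_{i=1}^m\frac{\beta^{m-i}}{\omega_i\ell^i}\sum_{|u|=i}f_{u,\alpha_u}-e_0 .
\]
At a leaf,
\[
w\cdot g_{u,\sigma}=\ell^{-m}\bigl(\one[\sigma=a_u]-\one[T_u(\sigma)=\alpha_u]\bigr)\le0 .
\]
At a non-root node of depth $i<m$,
\[
w\cdot g_{u,c}=\beta^{m-1-i}\ell^{-i}\left(\frac{|\{z:c_z=c^u_z\}|}{\ell}-\theta-\beta\,\one[\val(c)=\alpha_u]\right).
\]
The bracket equals $1-\theta-\beta=0$ if $c=c^u$, and it is at most $0$ otherwise, by the agreement bound. At the root the same formula holds without the indicator term. There every generator has $c\ne c^u$, because $\val(c)\in A$ and $\val(c^u)\notin A$. Thus $w\cdot p\le0$ for all $p\in Q$. On the other hand,
\[
w\cdot x(a)=1-(1-\beta^m)=\beta^m,
\qquad
\|w\|^2=2+\sum_{i=1}^m(\beta/2)^{2(m-i)}<4 .
\]
So $\dist(x(a),Q)\ge\beta^m/2$. Now take $\phi(a)=\frac23x(a)$ and $P=\frac23Q$.
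\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
Identify $[\ell]$ with $\ell$ distinct elements of $\F$. Regard $a\in\F^{Lh^m}$ as a function $[h]^m\to\F^L$, and let $\tilde a:\F^m\to\F^L$ be its polynomial extension of degree less than $h$ in each variable. Define $\tilde s$ likewise. We map $a$ to the input $(\tilde a(u))_{u\in[\ell]^m}$ over $\Sigma=\F^L$, and then apply the map of Lemma~\ref{lem:tree}.

For the verifier, take $\Gamma=\F$ and $T_u(\sigma)=\langle\sigma,\tilde s(u)\rangle$. Let $\C$ consist of the evaluations on $[\ell]$ of the univariate polynomials of degree at most $2h-2$, so that $|\C|\le q^{2h}$ and we may take $\theta=2h/\ell$. Let $\val(c)=\sum_{z\in[h]}c_z$.

The polynomial $\langle\tilde a,\tilde s\rangle$ has degree at most $2h-2$ in each variable. By induction from the leaves, the values of the children of each node form a codeword, and
\[
\alpha_u=\sum_{v\in[h]^{m-|u|}}\langle\tilde a(u,v),\tilde s(u,v)\rangle .
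\]
The root has value $\langle a,s\rangle$, so Lemma~\ref{lem:tree} gives the theorem.
\end{proof}

Say that a class of polytopes \emph{expresses parities on $n$ bits with margin $\gamma$} if there is a single map $\{0,1\}^n\to\X$ under which the labelling given by each parity function is $\gamma$-separated by a member of the class.

\begin{corollary}\label{cor:parity}
Fix $0<\eta<1$ and let $\gamma$ be sufficiently small. Then $k$-vertex polytopes express parities with margin $\gamma$:
\begin{enumerate}
\item on $\Omega_\eta(\gamma^{-2}\log k)$ bits, if $k\ge2^{\gamma^{-\eta}}$;
\item on $\Omega_\eta(\gamma^{-2+\eta}\log k)$ bits, if $k\ge\gamma^{-3}$.
\end{enumerate}
If the vertices may lie outside $\X$ and $k$ is large, they express parities on at least $k^{1/8}$ bits with margin $1/4$.
\end{corollary}

\begin{proof}
Let $q=\ell$ be a power of two, and let $A$ be the kernel of the trace $\operatorname{Tr}:\F\to\F_2$. As $s$ varies, the functions $a\mapsto\operatorname{Tr}\langle a,s\rangle$ are all the parities on the $Lh^m\log q$ bits of $a$.

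For the two numbered items, take $\ell=4h$ with $h\ge4$ and $36(16h)^m\le\gamma^{-2}$. By~\eqref{eq:margin}, the margin is at least $\gamma$. In both cases $k\ge\gamma^{-3}$, so $\ell^m\le k^{2/3}/2$. We will have $q^{2h}\le k^{1/3}$, and we take the largest $L$ with $q^L\le k^{1/3}$. Then there are at most $k$ vertices and at least $\frac16h^m\log k$ bits.

For item~1, fix $m>2/\eta$ and take the largest admissible power of two for $h$. Then $h^m=\Theta_\eta(\gamma^{-2})$ and $\log q^{2h}=o(\gamma^{-\eta})$. For item~2, fix $h$ with $h\ge(16h)^{1-\eta/2}$ and take the largest admissible $m$. Then $h^m=\Omega_\eta(\gamma^{-2+\eta})$ and $q^{2h}$ is a constant.

For the last claim, take the largest $h$ with $h^{7h}\le k$, and let $L=1$, $m=h$ and $8h^2\le\ell<16h^2$. For large $k$ there are at most $2\ell^{3h}\le h^{7h}$ vertices and at least $h^h\ge k^{1/8}$ bits.
\end{proof}

\section{Learning separating polytopes}

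We first derive the lower bounds, and then give the algorithms that they match.

\subsection{Hardness}

We begin with the unconditional result.

\begin{theorem}\label{thm:sq}
There is an absolute constant $c_0>0$ such that the following hold for every $0<\eta<1$ and all sufficiently small $\gamma$.
\begin{enumerate}
\item If $k$ is large enough in terms of $\gamma$ and $\eta$, then every SQ learner with tolerance $k^{-c_0\eta/\gamma^2}$ makes at least $2^{k^{1-\eta}}$ queries.
\item Even if the distribution of the unlabelled points is known, the SQ cost is $k^{\Omega_\eta(\gamma^{-2})}$ for $k\ge2^{\gamma^{-\eta}}$, and $k^{\Omega_\eta(\gamma^{-2+\eta})}$ for $k\ge\gamma^{-3}$.
\end{enumerate}
If the vertices may lie outside $\X$, then the SQ cost at margin $1/4$ is $2^{\Omega(k^{1/8})}$.
\end{theorem}

Item~1 needs many more concepts than parities supply, so we first describe another family. Let $r$ be a large multiple of $20$. There is a linear code $\C\subseteq\F_2^r$ of distance greater than $r/10$, with a subcode $\C_+$ of index two whose dual also has distance greater than $r/10$. Indeed, let $\C$ be spanned by $r/2+1$ random vectors and $\C_+$ by the first $r/2$ of them. At most $2^{0.47r}$ words have weight at most $r/10$, so by a union bound the construction fails with probability at most $3\cdot2^{-0.03r}$. Put $\C_-=\C\setminus\C_+$. By the dual distance, any $r/10$ coordinates of a random word of $\C_+$, or of $\C_-$, are uniform.

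Let $\Sigma=[N]\times\F_2$. A secret $s\in\F_2^{[r]\times[N]}$ defines a tree verifier with $m=1$, $\ell=r$ and $\theta=0.9$. Its tables are $T_z(i,b)=b+s_{z,i}$, its code is $\C$, and it accepts the words of $\C_+$. The secret also defines a distribution $\D_s$ on labelled inputs. Choose a label $y\in\{\pm1\}$, a word $c\in\C_y$ and a tuple $I\in[N]^r$ uniformly, and put $a_z=(I_z,c_z+s_{z,I_z})$. Positive inputs are accepted and negative inputs are rejected.

This is a planted constraint satisfaction problem, and the next lemma is a form of the lower bound of \citet{FPV18}. We give a direct proof, since we will need the dependence on $r$.

\begin{lemma}\label{lem:planted}
Let $2\le M\le N$ with $M$ even, and suppose $2^{r+2}(M/N)^{r/20}\le\tau\le1/2$. An SQ algorithm with tolerance $\tau$ that learns every $\D_s$ makes at least $2^{M-2}$ queries.
\end{lemma}

\begin{proof}
Write an input as $(I,b)\in[N]^r\times\F_2^r$, and let $\mathcal U$ be the uniform distribution on labelled inputs. Fix a query $\psi$, and let $\Delta(s)=\E_{\D_s}\psi-\E_{\mathcal U}\psi$. Then $\Delta(s)=\E_I\Psi_I(s_I)$, where $s_I=(s_{z,I_z})_{z\in[r]}$ and
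\[
\Psi_I(\sigma)=\E_{y,\,c\in\C_y}\psi(I,c+\sigma,y)-\E_{y,b}\,\psi(I,b,y).
\]
We have $|\Psi_I|\le2$. If at most $r/10$ coordinates of $\sigma$ are fixed and the others are uniform, then $c+\sigma$ is uniform given $y$, so $\Psi_I(\sigma)$ has mean zero.

For uniform $s$ and independent uniform $I^1,\dots,I^M$,
\[
\E_s\Delta(s)^M=\E_{I^1,\dots,I^M}\,\E_s\prod_{j=1}^M\Psi_{I^j}(s_{I^j}).
\]
Call a pair $(j,z)$ \emph{shared} if $I^j_z=I^{j'}_z$ for some $j'\ne j$, and a \emph{repeat} if this holds for some $j'<j$. If some $j$ is in at most $r/10$ shared pairs, then the inner expectation vanishes: average first over the bits of $s$ that only $I^j$ reads. Otherwise there are at least $Mr/10$ shared pairs, and at least half of them are repeats. Given the earlier entries, each pair is a repeat with probability at most $M/N$. A union bound over sets of $Mr/20$ pairs gives
\[
\E_s\Delta(s)^M\le2^M\,2^{Mr}(M/N)^{Mr/20}\le(\tau/2)^M .
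\]
Hence $|\Delta(s)|>\tau$ with probability at most $2^{-M}$.

Let the oracle answer $\E_{\mathcal U}\psi$ whenever this is a legal answer. Fix the coins of an algorithm making at most $T$ queries, and consider the run in which all answers come from $\mathcal U$. Its queries and its hypothesis $f$ do not depend on $s$. Treat $yf(a)$ as one more query. Except with probability $(T+1)2^{-M}$ over $s$, this is the actual run and $\E_{\D_s}yf(a)\le\tau\le1/2$, so $f$ has error at least $1/4$. Therefore $(T+1)2^{-M}\ge0.6$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Item~2 and the last claim follow from Corollary~\ref{cor:parity} and the SQ cost of parities.

For item~1, let $r=\Theta(\gamma^{-2})$ be the largest multiple of $20$ with $60\sqrt r\le1/\gamma$, and let $N=\lfloor k/(4r)\rfloor$. Apply Lemma~\ref{lem:tree} to the verifiers above, and shrink by $2\sqrt r$. Under one map, independent of $s$, each $\D_s$ becomes $\gamma$-separated by a polytope in $\X$ with at most $r(2N+2^r)\le k$ vertices. Let $M$ be the least even integer with $M\ge k^{1-\eta}+2$. For large $k$ we have $M/N\le k^{-2\eta/3}$, and hence $2^{r+2}(M/N)^{r/20}\le k^{-\eta r/40}$. Lemma~\ref{lem:planted} completes the proof.
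\end{proof}

Parities can be learned outside the SQ model by Gaussian elimination. Since Theorem~\ref{thm:ip} allows any field and any set $A$, it also gives hardness for all algorithms.

\begin{theorem}\label{thm:lwe}
Under the exponential LWE assumption:
\begin{enumerate}
\item No learner runs in time $d^{O(1)}k^{f(\gamma)}$, where $f(\gamma)=o(\gamma^{-2}/\log(1/\gamma))$ as $\gamma\to0$.
\item For every $0<\eta<1$ there is a constant $C$ such that no learner runs in time $2^{O(\gamma^{-2+\eta})}$ on the instances with $d,k\le\gamma^{-C}$.
\item If the vertices may lie outside $\X$, then no learner for margin $1/4$ runs in time $d^{O(1)}\exp\bigl(k^{o(1/\log\log k)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:ip} over $\F_q$ with $Lh^m\ge n+1$, padding vectors with zeros. Given a sample $(a,b)\in\F_q^n\times\F_q$, draw a uniform label $y$. Give the learner the point $\phi(a,b)$ if $y=1$, and the point $\phi(a,b+\lfloor q/2\rfloor)$ if $y=-1$. In items~1 and~2 we shrink the points as in~\eqref{eq:margin}.

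For a uniform stream, the label is independent of the point, so every hypothesis has error $1/2$. For an LWE stream, consider the polytope given by the vector $(-s,1)$ and the set $A$ of residues in $[-q/4,q/4]$. Conditioned on $|e|\le q/5$, the examples are separated by this polytope with the stated margin. The condition fails with probability $2^{-\Omega(n)}$ per sample, which is negligible over $2^{o(n)}$ samples. Testing the hypothesis on $n$ fresh examples therefore distinguishes the two streams. It remains to choose parameters for which the total time is $2^{o(n)}$. We make $\ell$ a perfect square, so that the examples are rational.

For item~1, take $m=1$, let $L=h$ be the least perfect square exceeding $\sqrt n$, and let $\ell=4h$. Then $\log d\le\log k=O(\sqrt n\log n)$ and $\gamma^{-2}=\Theta(\sqrt n)$. So $f(\gamma)\log k=o(n)$.

For item~2, fix a perfect square $h\ge4$ with $(16h)^{1-\eta/2}<h$. Take $L=1$, $\ell=4h$ and $m=\lceil\log_h(n+1)\rceil$. Then $d\le k=n^{O(1)}$, while~\eqref{eq:margin} gives $\gamma^{-2}\ge n$ and $\gamma^{-2+\eta}=n^{1-\Omega(1)}$.

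For item~3, take $L=1$, $h=2$, $m=\lceil\log(n+1)\rceil$ and $\ell=16m^2$. Then $n\le k\le n^{O(\log\log n)}$, so $k^{o(1/\log\log k)}=n^{o(1)}$.
\end{proof}

The algorithm of \citet{GKKN} has a running time whose exponent depends on $\gamma$, but its sample and its hypothesis are nearly linear in $t$. The next theorem excludes such a result for vertices, whatever the exponent of the running time.

\begin{theorem}\label{thm:prg}
Under the local generator assumption, for every integer $C\ge1$ there is a constant $\gamma>0$ such that no learner for margin $\gamma$ running in time polynomial in $d$ and $k$ has either of the following properties:
\begin{enumerate}
\item It uses at most $k^C$ examples.
\item Its hypothesis is a polytope with at most $k^C$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $r$ and $\Pi$ for $\kappa=C+3$. Use the verifier with $m=1$, $\ell=r$, $\Sigma=[N]$, $T_z(i)=s_i$, $\C=\{0,1\}^r$, $\theta=1-1/r$, $\val=\Pi$ and $A=\{1\}$. (If $r<16$, first add dummy positions that $\Pi$ ignores.) Apply Lemma~\ref{lem:tree} and shrink. The tuples, labelled by the generator, are then separated by a $k$-vertex polytope with margin $\gamma=r^{-3/2}/6$, where $d,k=O(N)$.

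Given $N^\kappa$ labelled tuples, run the learner on the uniform distribution over them, and accept if its hypothesis has error at most $1/10$ on them. Labels from the generator are accepted with probability at least $0.6$. Uniform labels are accepted with probability $o(1)$. In the first case, this is because all but $o(N^\kappa)$ of the labels are independent of the hypothesis. In the second case, the hypotheses have VC-dimension $O(N^{C+2}\log N)$ \citep{Kup20}. By Sauer's lemma they induce $2^{o(N^\kappa)}$ labellings of the tuples, and each has error at most $1/10$ with probability $2^{-\Omega(N^\kappa)}$. In both cases the advantage exceeds $1/3$.
\end{proof}

\subsection{Algorithms}

The matching upper bounds come from standard covering arguments.

\begin{theorem}\label{thm:alg}
The class of $k$-vertex polytopes can be learned with margin $\gamma$:
\begin{enumerate}
\item to error $\eps$, in time $d\,k^{O(1/\gamma^2)}/\eps$;
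\item to error $1/10$, with SQ cost $k^{O(1/\gamma^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Maurey's argument \citep{Pis81}. Write $x\in P$ as the mean of a random vertex. The average of $r$ independent copies of that vertex has expected squared distance at most $1/r$ from $x$. So $P$ is covered by $k^r$ balls of radius $1/\sqrt r$.

With $r=\lceil9/\gamma^2\rceil$, this partitions $P$ into at most $k^r$ cells of diameter less than $\gamma$. Draw $M$ examples, and label a point positive if its distance to some positive example is less than $\gamma$. This rule errs only on positive points whose cell contains no example. If the cells have masses $p_i$, the expected error is at most $\sum_ip_i(1-p_i)^M\le k^r/M$. Taking $M=\lceil3k^r/\eps\rceil$ proves item~1.

For item~2, let $G$ have $n=\lceil C\gamma^{-2}\log k\rceil$ rows of independent $N(0,1/n)$ entries, for a large constant $C$. Apply Lemma~\ref{lem:dev} to $P$, and to $x-P$ for each negative $x$. By Markov's inequality, two things hold with probability at least $0.9$: the polytope $GP$ lies in the ball of radius $2$, and the negative points with $\dist(Gx,GP)\le\gamma/2$ have mass at most $1/20$.

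Partition $\R^n$ into a grid of cubes of diameter $\gamma/2$. A ball of radius $\gamma$ meets $2^{O(n)}$ cubes, by a volume comparison. So Maurey's covering shows that $GP$ meets at most $N=k^{O(1/\gamma^2)}$ cubes. Use tolerance $\tau=1/(60N)$, and search for cubes by fixing their coordinates one at a time. Keep a prefix if the positive examples mapped into it have estimated mass at least $2\tau$. At most $1/\tau$ prefixes survive each of the $n$ rounds, and each has $O(\sqrt n/\gamma)$ extensions to try. Label $x$ positive if $Gx$ lies in a surviving cube. The missed positive points have mass at most $3\tau N=1/20$. Every surviving cube meets $GP$, so the misclassified negative points also have mass at most $1/20$.
\end{proof}

\section{Fat-shattering dimension of polytopes}

We now show that far fewer examples suffice when time is unlimited.

\begin{theorem}\label{thm:fat}
In every dimension, $\fat_\gamma(\mathcal F_k)=O(\gamma^{-2}k\log k)$. Conversely, for sufficiently small $\gamma$:
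\begin{enumerate}
\item If $k\ge2^{1/\gamma}$, then $D(k,\gamma)=\Omega(\gamma^{-2}k\log k)$. Hence in this range $\fat_\gamma(\mathcal F_k)=\Theta(\gamma^{-2}k\log k)$, and the sample complexity is $\Theta(\eps^{-1}\gamma^{-2}k\log k)$.
\item For every $k$, we have $\fat_\gamma(\mathcal F_k)=\Omega(k/\gamma^2)$.
\end{enumerate}
\end{theorem}

For the upper bound, we describe a polytope by a rounded random projection of its vertices. Rounding directly to precision $\gamma$ would lose a factor $\log(1/\gamma)$. We instead refine the description in stages, and at each stage we round relative to the uncertainty that remains. The following lemma carries out one stage.

Fix $x_1,\dots,x_p\in\X$. Represent a polytope by the $d\times k$ matrix $V$ of its vertices, and let $\lambda$ range over the probability vectors in $\R^k$. For a finitely supported distribution $\mu$ on such matrices, define
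\[
\delta_j(V,V')=\sup_\lambda\bigl|\,\|V\lambda-x_j\|-\|V'\lambda-x_j\|\,\bigr|,
\qquad
\Phi(\mu)=\frac1p\sum_{j=1}^p\E\,\delta_j(V,V')^2,
\]
where $V,V'$ are independent with law $\mu$. Note that $\Phi(\mu)\le4$. We write $H$ for entropy in bits.

\begin{lemma}\label{lem:refine}
There is an absolute constant $C$ such that, for every $\mu$ and every integer $n\ge1$, some function $Z$ of $V\sim\mu$ satisfies
\[
H(Z)\le15nk
\qquad\text{and}\qquad
\E_Z\,\Phi(\mu\mid Z)\le\frac{\Phi(\mu)}8+\frac{C\log k}n .
\]
\end{lemma}

\begin{proof}
Let $\bar V=\E V$, and let $B$ be the positive semidefinite square root of $\E(V-\bar V)^\top(V-\bar V)$. Put $W=(V-\bar V)B^+$, where $B^+$ is the pseudoinverse. Then $V=\bar V+WB$ on the support of $\mu$, and $\E\|W\|_F^2\le k$. The columns of $B$ have norm at most $1$.

Let $G$ be an $n\times d$ standard Gaussian matrix, and let $U$ be an $n\times k$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$. Let $Z$ be $GW+U$ with each entry rounded to the nearest multiple of $2\sqrt3$. Given $V$ and $G$, the rounding error $R=Z-GW-U$ again has independent entries uniform on $[-\sqrt3,\sqrt3]$.

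The integer matrix $Z/(2\sqrt3)$ has expected squared Frobenius norm at most $(2nk+24nk)/12\le3nk$. Any random $\zeta\in\mathbb Z^{nk}$ satisfies $H(\zeta)\le\E\|\zeta\|^2+2nk$, by comparison with the distribution proportional to $2^{-\|\zeta\|^2}$. So $H(Z\mid G,U)\le5nk$.

We turn to $\Phi$. For all $j$ and $\lambda$,
\begin{equation}\label{eq:sketch}
G(\bar V\lambda-x_j)+(Z-U)B\lambda=G(V\lambda-x_j)+RB\lambda .
\end{equation}
The right side is the matrix $[G\ R]$ applied to the vector $(V\lambda-x_j,B\lambda)$. As $\lambda$ varies, this vector ranges over the convex hull of $k$ vectors of norm at most $\sqrt5$. Let $\tau_j(V)$ be the supremum over $\lambda$ of the absolute difference between its norm and $n^{-1/2}$ times the norm of~\eqref{eq:sketch}. For each fixed $V$, Lemma~\ref{lem:dev} gives $\E_{G,U}\,\tau_j(V)^2=O((\log k)/n)$.

Fix $G$ and $U$, and suppose that $V$ and $V'$ give the same $Z$. Fix $j$ and $\lambda$, and write
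\[
a=\|V\lambda-x_j\|,\quad a'=\|V'\lambda-x_j\|,\quad b=\|B\lambda\|,\quad\tau=\tau_j(V)+\tau_j(V').
\]
The left side of~\eqref{eq:sketch} is the same for $V$ and $V'$, so $\bigl|\sqrt{a^2+b^2}-\sqrt{a'^2+b^2}\bigr|\le\tau$. Let $\rho^2=\E_{V''\sim\mu}\,\delta_j(V,V'')^2$. Since the mean minimizes the expected squared distance,
\[
b^2=\E\|(V''-\bar V)\lambda\|^2\le\E\|V''\lambda-x_j\|^2\le(a+\rho)^2 .
\]
Multiplying the difference of the two square roots by their sum, we get
\[
|a-a'|(a+a')\le\tau(a+a'+2b)\le3\tau(a+a')+2\tau\rho .
\]
Since $|a-a'|\le a+a'$, this implies $|a-a'|^2\le3\tau|a-a'|+2\tau\rho$. (The latter is trivial when $|a-a'|\le3\tau$.) Hence $|a-a'|^2\le9\tau^2+4\tau\rho$, and taking the supremum over $\lambda$,
\[
\delta_j(V,V')^2\le105\tau^2+\rho^2/24 .
\]

Now draw $G$, $U$ and $Z$, and then draw $V,V'$ independently from $\mu\mid Z$. Each of $V,V'$ has law $\mu$ and is independent of $(G,U)$. Averaging the last inequality, also over $j$, gives
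\[
\E_{G,U}\,\E_Z\,\Phi(\mu\mid Z)\le\Phi(\mu)/24+O((\log k)/n).
\]
By Markov's inequality, for some choice of $(G,U)$ both $H(Z)$ and $\E_Z\Phi(\mu\mid Z)$ are at most three times their means.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
Let $x_1,\dots,x_p$ be $\gamma$-shattered. Choose a vertex matrix for each sign pattern, and let $V$ be the matrix of a uniformly random pattern $Y$. We build a sequence of partitions of these matrices, starting from the trivial one. At stage $i$, refine every cell by Lemma~\ref{lem:refine} with $n=\lceil C4^i\log k\rceil$. The expected value $\Phi_i$ of $\Phi$ on the cell of $V$ satisfies $\Phi_i\le\Phi_{i-1}/8+4^{-i}$, and so $\Phi_i\le4^{1-i}$ by induction. Stop at the first $i$ with $4^{1-i}\le\gamma^2$, and let $Z$ be the cell of $V$. The entropies of the stages add up to $H(Z)=O(\gamma^{-2}k\log k)$.

Draw $V'$, with pattern $Y'$, independently from the same cell. If $Y_j\ne Y'_j$, then $\delta_j(V,V')\ge2\gamma$. So $Y$ and $Y'$ differ in at most $p/4$ coordinates in expectation. The binary entropy function is concave and is below $0.82$ at $1/4$, so
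\[
H(Y\mid Z)=H(Y\mid Z,Y')\le\sum_jH(Y_jY_j')\le0.82p .
\]
Since $p=H(Y)\le H(Z)+H(Y\mid Z)$, the upper bound follows.

For item~1, apply Corollary~\ref{cor:parity} with $\eta=1/2$, $\lfloor\sqrt k\rfloor$ vertices and margin $15\gamma$. Keep only the parities that read a single bit. We obtain $n=\Theta(\gamma^{-2}\log k)$, a map $\phi:\{0,1\}^n\to\X$ and polytopes $P_1,\dots,P_n$, such that $\phi(a)\in P_j$ if $a_j=0$ and $\dist(\phi(a),P_j)\ge15\gamma$ otherwise. Let $K=\lfloor k/2\rfloor$. Given $a^1,\dots,a^K\in\{0,1\}^n$, let $Q$ be the convex hull of the points
\[
(e_i,0,\phi(a^i))\quad\text{for }i\in[K],
\qquad
(0,e_j,-v)\quad\text{for }j\in[n]\text{ and }v\text{ a vertex of }P_j .
\]
There are at most $K+n\sqrt k\le k$ of them, because $n=O(\log^3k)$.

Put $x_{ij}=\frac12(e_i,e_j,0)$. If $a^i_j=0$, then $x_{ij}\in Q$. Suppose $a^i_j=1$, and take a point of $Q$ at distance $\rho$ from $x_{ij}$. As a convex combination, it has weight $\frac12\pm\rho$ on the $i$th point of the first kind, weight $\frac12\pm\rho$ on the copy of $P_j$, and weight at most $2\rho$ elsewhere. Its last block is therefore within $4\rho$ of $\frac12(\phi(a^i)-v)$ for some $v\in P_j$. That block has norm at most $\rho$, so $5\rho\ge15\gamma/2$. After dividing everything by $\sqrt2$, all labellings of the $Kn$ points $x_{ij}$ are $\gamma$-separated by $k$-vertex polytopes.

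For item~2, take orthonormal vectors $e_i$ and $e_{ij}$ for $i\in[k]$ and $j\in[r]$. Given signs $y_{ij}$, put
\[
x_{ij}=\tfrac34e_i+\tfrac12e_{ij},
\qquad
v_i=\tfrac14e_i-\frac1{8\sqrt r}\sum_jy_{ij}e_{ij}.
\]
We have $(x_{ij}-v_i)\cdot v_i>0$, and $(x_{ij}-v_i)\cdot v_{i'}=0$ for $i'\ne i$. So $v_i$ is the point of the hull nearest to $x_{ij}$. The squared distance is $\frac{33}{64}+y_{ij}/(8\sqrt r)$, and thus the $kr$ points are $\gamma$-shattered for some $r=\Theta(\gamma^{-2})$.
\end{proof}

\section{Inner and outer envelopes}\label{sec:envelope}

The $\gamma$-envelope of \citet{GKKN} is the set of points within distance $\gamma$ of the boundary of a polyhedron. So far we have kept the data out of its outer part only. For polytopes with few vertices, keeping it out of the inner part as well makes learning no easier.

\begin{theorem}\label{thm:twosided}
Let $\gamma$ be sufficiently small and let $k\ge\gamma^{-7}$. There is a random linear map $G:\R^d\to\R^n$, with $n=O(\gamma^{-2}\log k)$, that has the following property. Let $S\subseteq\X$ be any labelled set of size at most $k^{1/\gamma^2}$ that is $\gamma$-separated by a $k$-vertex polytope. With probability at least $0.99$, the set $GS$ lies in the unit ball and is two-sidedly $\Omega(\gamma)$-separated by a $3k$-vertex polytope.
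\end{theorem}

\begin{proof}
Let $P=\conv\{v_1,\dots,v_k\}$ separate $S$. In $\R^d\times\R\times\R^k$, write $x'=(x,0,0)$ and let
\[
Q=\conv\{(2v_i,1,0),\ (0,-1,\pm e_i):i\in[k]\}.
\]
If $x$ is positive, then $Q$ contains all the points $x'\pm\frac12(0,0,e_i)$. Suppose $x$ is negative. The first two blocks of any point of $Q$ are $(2\nu v,2\nu-1)$ for some $v\in P$ and $\nu\in[0,1]$. Since $\gamma\le\|x-v\|\le\|x-2\nu v\|+|2\nu-1|$, we get $\dist(x',Q)\ge\gamma/\sqrt2$.

Let $T$ consist of the unit vectors in the following directions: the vertices of $Q$, the vectors $(0,0,e_i)$, the nonzero $x'$ with $x\in S$, and all differences between a negative $x'$ and a point of $Q$. Then
\[
\gw(T)=O\bigl(\gamma^{-1}\sqrt{\log k}+\sqrt{\log|S|}\bigr)=O\bigl(\gamma^{-1}\sqrt{\log k}\bigr).
\]
Let $A$ have $n=\lceil C\gamma^{-2}\log k\rceil$ rows of independent $N(0,1/n)$ entries, for a large constant $C$. By Lemma~\ref{lem:dev}, with probability $0.995$ we have $\frac12\le\|Ay\|\le\frac32$ for all $y\in T$. Set $Gx=\frac14Ax'$. Then $GS$ and $\frac14AQ$ lie in the unit ball, and the negative points are at distance at least $\gamma/12$ from $\frac14AQ$.

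Let $g_1,\dots,g_k$ be the last $k$ columns of $\sqrt nA$. It remains to show that $\conv\{\pm g_i\}$ contains the ball of radius $\frac12\sqrt{\ln k}$, for then $\frac14AQ$ contains a ball of radius $\frac1{16}\sqrt{(\ln k)/n}=\Omega(\gamma)$ around each positive point. This is a familiar property of Gaussian polytopes \citep{Glu89}. For a fixed unit vector $u$ and large $k$, each $|g_i\cdot u|$ exceeds $\sqrt{\ln k}$ with probability at least $k^{-0.6}$. So one of them does, except with probability $\exp(-k^{0.4})$. Our assumptions give $k\ge n^3$. With probability $0.995$, then, this holds for every $u$ in a $(1/n)$-net of the sphere of size at most $(3n)^n$. As $\|g_i\|\le2\sqrt n$, it follows that $\max_i|g_i\cdot u|\ge\frac12\sqrt{\ln k}$ for all unit $u$, as required.
\end{proof}

The labelled sets obtained from Lemma~\ref{lem:tree} after shrinking have at most $|\Sigma|^{\ell^m}\le k^{1/\gamma^2}$ points, and $G$ does not depend on the labels. Applying $G$ to the examples lowers a learner's success probability by at most $0.01$. Hence, for $k\ge\gamma^{-7}$, items~1 and~2 of Theorems~\ref{thm:sq} and~\ref{thm:lwe} hold, with other constants, for two-sided separation in dimension $d=O(\gamma^{-2}\log k)$. In particular, for every $\eta>0$, polytopes with polynomially many vertices and an inverse-polynomial envelope have SQ cost $2^{\Omega(d^{1-\eta})}$. The corresponding problem for facets takes time $2^{\tilde O(\sqrt d)}$ \citep{PV26}.

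For facets, the inner part of the envelope does matter. With two-sided separation and constant $\gamma$, the algorithm of \citet{GKKN} uses $\tilde O(t)$ examples and polynomial time. With one-sided separation we have the following.

\begin{theorem}\label{thm:facets}
Consider learning distributions on $\X$ that are $\frac1{10}$-separated by an intersection of $t$ halfspaces.
\begin{enumerate}
\item The sample complexity is $\Omega(t^2)$.
\item The SQ cost is $t^{\Omega(\log t)}$.
\item Under the exponential LWE assumption, no algorithm runs in time $d^{O(1)}t^{o(\log t/(\log\log t)^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, let $K=\lfloor t/2\rfloor$, and label the $K^2$ points $(e_i,e_j)/\sqrt2\in\R^K\times\R^K$ arbitrarily. Define a polyhedron in the variables $(u,v)$ by $u\ge0$ and
\[
v_j+\sum_{i\,:\,(i,j)\text{ is negative}}u_i\le1/\sqrt2\qquad(j\in[K]).
\]
It contains every positive point. If $(i,j)$ is negative, then $u_i+v_j\le1/\sqrt2$ on the polyhedron, so that point is at distance at least $1/2$. Thus all labellings of $K^2$ points are separated.

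For the other items, take any tree verifier with $m=1$, and map an input $a$ to the unit vector $x(a)=\ell^{-1/2}\sum_ze_{z,a_z}$. Define a polyhedron $P$ by $p\ge0$ and
\[
\sum_{z\in[\ell]}\ \sum_{\sigma\,:\,T_z(\sigma)=c_z}p_{z,\sigma}\le\theta\sqrt\ell
\qquad\text{for each }c\in\C\text{ with }\val(c)\notin A .
\]
These are at most $\ell|\Sigma|+|\C|$ halfspaces. If $a$ is accepted, its codeword agrees with each such $c$ in at most $\theta\ell$ positions, so $x(a)\in P$. If $a$ is rejected, the inequality for its own codeword, together with $p\ge0$, gives $x(a)\cdot p\le\theta$ on $P$. So $\dist(x(a),P)\ge1-\theta$.

For item~2, use the verifiers of Lemma~\ref{lem:planted}, for which $1-\theta=1/10$. Let $r$ be the largest multiple of $20$ below $\log t$, let $N=\lfloor t/(4r)\rfloor$, and let $M=2\lceil\sqrt t\,\rceil$. There are at most $2rN+2^{r/2+1}\le t$ halfspaces. The lemma shows that a learner needs tolerance $t^{-\Omega(\log t)}$ or $2^{\Omega(\sqrt t)}$ queries.

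For item~3, repeat the reduction for item~1 of Theorem~\ref{thm:lwe}, whose verifier has $m=1$ and $\theta=1/2$. Now $d\le t$ and $\log t=\Theta(\sqrt n\log n)$, so $(\log t/\log\log t)^2=\Theta(n)$.
\end{proof}

\section{Conclusions and future directions}

For every sufficiently small fixed margin, we have determined the sample complexity of $k$-vertex polytopes, and the exponent of their SQ cost, up to absolute constant factors as $k$ grows. Two smaller gaps remain. The lower bound from LWE loses a factor $\log(1/\gamma)$ in the exponent, and for $k$ polynomial in $1/\gamma$ our computational lower bounds lose a factor $\gamma^{-\eta}$ there. A wider gap concerns Theorem~\ref{thm:facets}: we do not know whether polyhedra with $t$ facets and a constant outer envelope can be learned in time quasi-polynomial in $t$.

\end{document}
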